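\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P_1}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf A short existence proof for non-coercive first order\\
Mean Field Games with bounded $C^2$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Mannucci, Marchi, Mariconda and Tchou on
first order Mean Field Games with a degenerate quadratic Hamiltonian: there is
a weak solution whose density is bounded and is transported by the
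characteristic flow. The coefficients and the couplings are assumed bounded in
$C^2$ in space, and the initial density bounded and compactly supported. The
couplings are also assumed continuous in time and in the measure. For the
running cost, continuity in the measure is implicit in the original paper, and
we show that it cannot be omitted. The density bound is obtained by subtracting
a test function from the running cost and estimating in $L^1$ the change in the
value function. No analyticity, vanishing viscosity or superposition principle
is used.
\end{abstract}

\section{Introduction}

This note concerns the Mean Field Game (MFG) system
\begin{equation}\label{MFG}
\left\{\begin{array}{lll}
(i)& -\partial_t u+H(x,Du)=F(x,t,m)&\text{in }\R^d\times(0,T),\\
(ii)& \partial_t m-\diver(m\,\partial_pH(x,Du))=0&\text{in }\R^d\times(0,T),\\
(iii)& m(0)=m_0,\quad u(x,T)=G(x,m(T))&\text{on }\R^d,
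\end{array}\right.
\end{equation}
with Hamiltonian
\[
H(x,p)=\tfrac12|B(x)^Tp|^2=\tfrac12A(x)p\cdot p,\qquad A:=BB^T .
\]
Vectors are columns, and $D$ is the gradient in $x$. The system models players
who move according to $\gamma'=B(\gamma)\alpha$ and pay $\frac12|\alpha|^2+F$
per unit time and $G$ at the end. The $d\times d$ matrix $B(x)$ may be
singular, as in models of Grushin or Heisenberg type. Some directions are then
unavailable to the players, and $H$ is not coercive.

MFG theory originates in \cite{LL,HMC}. For $B=I$, a solution is constructed in
\cite[Sect.~4.3]{C} by transporting $m_0$ along optimal trajectories and
applying Schauder's theorem. The density is bounded there because semiconcavity
makes the drift $-Du$ one-sided Lipschitz, so that the flow has a Lipschitz
inverse. Semiconcavity gives no such property for the drift $-A\,Du$, and this
is the main obstacle in the degenerate case.

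The result that we reprove is \cite[Theorem~1.1]{MMMT1}, where $B$ is
triangular and $B$ and $F$ are analytic. Most of its proof is referred to
\cite{MMMT2}, which treats the planar Grushin case without analyticity. A
bounded solution of the continuity equation is first built by vanishing
viscosity, using parabolic regularity, stochastic representations and estimates
uniform in the viscosity. It is then identified with a push-forward of $m_0$.
This second step uses Ambrosio's superposition principle, a non-bifurcation
theorem for optimal trajectories and a notion of differentiability adapted to
$B$. Related degenerate models are studied in \cite{AMMT,MMT}, and equilibria
defined as measures on paths are studied in \cite{CM} for linear dynamics. For
a different class of Hamiltonians, which need not be strictly convex,
\cite{CCS} obtains existence from the convergence of a numerical scheme.

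We return to the direct scheme of \cite{C} and bound the density in another
way. Freeze the couplings, and let $u$ be the value function and $\gamma_x$ an
optimal trajectory from $(x,0)$. Lower the running cost by a small test
function $\varphi\ge0$, and call $v$ the new value function. Then
\begin{equation}\label{idea}
\int_0^T\varphi(\gamma_x(t),t)\,dt\le (u-v)(x,0),\qquad
\int_{\R^d}(u-v)(x,0)\,dx\le C\iint\varphi\,dx\,dt .
\end{equation}
The first inequality holds because $\gamma_x$ is a competitor for $v$. The
second follows from one integration by parts in the difference of the two
Hamilton-Jacobi equations. Together they say that the push-forward of $m_0$ has
a bounded density. There is thus no second solution of the continuity equation
to construct or to identify, and both steps described above disappear.

The two ingredients of \eqref{idea} have precedents. The second inequality is
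an $L^1$-stability estimate for semiconcave solutions, of the kind proved by
Lin and Tadmor \cite{LT} and going back to the uniqueness proofs of Douglis and
Kruzhkov. It rests on the same one-sided bound on the divergence as
\cite[Lemma~3.3]{MMMT2}. The first inequality is the easy half of the envelope
formula; compare \cite{EZ}. Integral estimates for Hamilton-Jacobi equations
are deduced from the adjoint equation in \cite{CGM}, and we use this duality in
the opposite direction. Our contribution is this route to the density bound.
The arguments of Section~\ref{sect:HJ} are classical in optimal control (see
\cite{CS,C}), and we include them so that the proof is complete.

\medskip
\noindent\underline{Notations and Assumptions}.
Let $\PP$ be the set of probability measures on $\R^d$ with a finite first
moment, and let ${\bf d}_1$ be the Kantorovich-Rubinstein distance. The space
$C([0,T],\PP)$ carries the uniform distance. The norm $\|\cdot\|_{C^2}$ is the
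sum of the sup norms of a $C^2$ function and of its first two derivatives.
Absolutely continuous measures are identified with their densities. We assume
that, for some constant $C_0$:
\begin{itemize}
\item[(A1)] $F(\cdot,\cdot,m)$ is continuous on $\R^d\times(0,T)$ for each $m$;
for each $(x,t)$, the function $F(x,t,\cdot)$ is continuous on $C([0,T],\PP)$
and $G(x,\cdot)$ is continuous on $\PP$;
\item[(A2)] $\|F(\cdot,t,m)\|_{C^2}\le C_0$ and $\|G(\cdot,\nu)\|_{C^2}\le C_0$
for all $t$, $m$, $\nu$;
\item[(A3)] the entries of $B$ have $C^2$ norm at most $C_0$;
\item[(A4)] $m_0$ is a bounded probability density with compact support.
\end{itemize}

\begin{remark}
Hypotheses (H1)--(H4) of \cite{MMMT1} imply all of these conditions except the
continuity of $F$ in $m$. That condition is not listed in \cite{MMMT1}, but the
stability statement \cite[Lemma~4.1]{MMMT1} relies on it, and it is assumed
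explicitly in \cite{MMMT2}. The Appendix shows that existence can fail without
it.
\end{remark}

\begin{definition}\label{def}
A solution of \eqref{MFG} is a pair
\[
u\in W^{1,\infty}(\R^d\times[0,T]),\qquad
m\in C([0,T],\PP)\cap L^\infty(\R^d\times[0,T])
\]
which satisfies (i) in the viscosity sense, (ii) in the sense of distributions,
and (iii).
\end{definition}

The characteristic equation is
\begin{equation}\label{flow}
\gamma'(s)=-A(\gamma(s))\,Du(\gamma(s),s),\qquad \gamma(0)=x .
\end{equation}
By a solution we mean an absolutely continuous curve on $[0,T]$, starting at
$x$, such that for a.e.\ $s$ the function $u(\cdot,s)$ is differentiable at
$\gamma(s)$ and the equation holds.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Then system \eqref{MFG} has a solution $(u,m)$ with the
following properties.
\begin{enumerate}
\item For a.e.\ $x$, problem \eqref{flow} has exactly one solution $\gamma_x$.
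This curve is $C^1$ and satisfies \eqref{flow} at every $s\in[0,T]$.
\item For every $s\in[0,T]$, $m(s)$ is the push-forward of $m_0$ by
$x\mapsto\gamma_x(s)$, and $\|m(s)\|_\infty\le C\|m_0\|_\infty$ with
$C=C(d,T,C_0)$.
\end{enumerate}
\end{theorem}

Section~\ref{sect:HJ} constructs the optimal flow for frozen couplings.
Section~\ref{sect:CE} proves \eqref{idea} and solves the continuity equation.
Section~\ref{sect:proof} contains the fixed point argument.

\section{The Hamilton-Jacobi equation}\label{sect:HJ}

In this section and the next we assume (A3), and $C$ denotes constants
depending only on $d$, $T$ and $C_0$. We call $(f,g)$ \emph{admissible} if $f$
is continuous on $\R^d\times(0,T)$ and
$\|f(\cdot,t)\|_{C^2},\|g\|_{C^2}\le C_0+1$ for all $t$. For such a pair we
consider
\begin{equation}\label{HJ}
-\partial_tu+H(x,Du)=f\quad\text{in }\R^d\times(0,T),\qquad u(\cdot,T)=g .
\end{equation}
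The trajectory from $(x,t)$ of a control $\alpha\in L^2(t,T;\R^d)$ is the
solution of $\gamma'=B(\gamma)\alpha$, $\gamma(t)=x$. The cost and the value
function are
\[
J(x,t,\alpha)=\int_t^T\Big[\tfrac12|\alpha|^2+f(\gamma,s)\Big]ds+g(\gamma(T)),
\qquad u(x,t)=\inf_\alpha J(x,t,\alpha).
\]
Concatenation of controls gives the dynamic programming inequality
\begin{equation}\label{DPP}
u(x,t)\le\int_t^s\Big[\tfrac12|\alpha|^2+f(\gamma,r)\Big]dr+u(\gamma(s),s),
\qquad t\le s\le T,
\end{equation}
with equality when $\alpha$ is optimal.

We have $J(x,t,0)\le C$ and $J(x,t,\alpha)\ge\frac12\|\alpha\|_2^2-C$. Hence
$|u|\le C$, and there is $R=R(d,T,C_0)$ such that $\|\alpha\|_2\le R$ whenever
$J(x,t,\alpha)\le u(x,t)+1$. If $\|\alpha\|_2\le R$, then
$\int_t^T\|B(\cdot)\alpha(s)\|_{C^2}\,ds\le C$. So $x\mapsto\gamma(s)$ is a
$C^2$ diffeomorphism of $\R^d$, and Gronwall's lemma, applied to the
variational equations, bounds its first two derivatives by $C$. Therefore
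$J(\cdot,t,\alpha)$ is $C^2$, and
\begin{equation}\label{C2}
|DJ(\cdot,t,\alpha)|+|D^2J(\cdot,t,\alpha)|\le C
\qquad\text{if }\|\alpha\|_2\le R .
\end{equation}

\begin{lemma}\label{stab}
Every $(x,t)$ has an optimal control. Moreover, let admissible pairs
$(f_n,g_n)$ converge pointwise to the admissible pair $(f,g)$, and let
$\gamma_n$ be an optimal trajectory from $(x,t)$ for $(f_n,g_n)$. Then a
subsequence of $(\gamma_n)$ converges uniformly to an optimal trajectory for
$(f,g)$.
\end{lemma}

\begin{proof}
Let $J_n$ be the cost for $(f_n,g_n)$. Take any controls $\alpha_n$ which
minimize $J_n(x,t,\cdot)$ up to an error $1/n$, with trajectories $\gamma_n$.
Since $\|\alpha_n\|_2\le R$, the $\gamma_n$ are uniformly $\frac12$-H\"older.
Along a subsequence, $\alpha_n\rightharpoonup\alpha$ in $L^2$ and
$\gamma_n\to\gamma$ uniformly. Then
$B(\gamma_n)\alpha_n\rightharpoonup B(\gamma)\alpha$, so $\gamma$ is the
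trajectory of $\alpha$. The functions $f_n,g_n$ are uniformly bounded and
uniformly Lipschitz in $x$. Dominated convergence and the weak lower
semicontinuity of the norm give, for every control $\beta$,
\[
J(x,t,\alpha)\le\liminf_n J_n(x,t,\alpha_n)\le\lim_n J_n(x,t,\beta)
=J(x,t,\beta).
\]
This proves the second assertion. The choice $(f_n,g_n)=(f,g)$ proves the
first.
\end{proof}

\begin{lemma}\label{PMP}
Let $\alpha$ be optimal for $(x,t)$, $t<T$, with trajectory $\gamma$, and set
$p(s):=DJ(\gamma(s),s,\alpha)$. Then $\alpha=-B(\gamma)^Tp$ a.e., and
$(\gamma,p)$ is an absolutely continuous solution of
\begin{equation}\label{Ham}
\gamma'=-A(\gamma)p,\qquad p'=D_xH(\gamma,p)-Df(\gamma,s).
\end{equation}
In particular, $\alpha$ may be taken continuous, $\gamma$ is $C^1$, and
$|\alpha|,|\gamma'|\le L$ for some $L=L(d,T,C_0)$. If $u(\cdot,t)$ is
differentiable at $x$, then $p(t)=Du(x,t)$.
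\end{lemma}

\begin{proof}
Let $M(s)$ be the Jacobian matrix of $B(\cdot)\alpha(s)$ at $\gamma(s)$, and
let $q$ solve the linear problem
\[
-q'=M^Tq+Df(\gamma,s),\qquad q(T)=Dg(\gamma(T)).
\]
Fix $r\in[t,T]$, $y\in\R^d$ and $\beta\in L^2$. Consider the trajectory of
$\alpha+\varepsilon\beta$ from $(\gamma(r)+\varepsilon y,r)$. Its derivative
$\xi$ at $\varepsilon=0$ solves $\xi'=M\xi+B(\gamma)\beta$, $\xi(r)=y$. Since
$(q\cdot\xi)'=B(\gamma)^Tq\cdot\beta-Df(\gamma,s)\cdot\xi$, we obtain
\[
\frac d{d\varepsilon}\Big|_{\varepsilon=0}
J(\gamma(r)+\varepsilon y,r,\alpha+\varepsilon\beta)
=q(r)\cdot y+\int_r^T\big(\alpha+B(\gamma)^Tq\big)\cdot\beta\,ds .
\]
Taking $\beta=0$ gives $q=p$. Taking $r=t$ and $y=0$ gives
$\alpha=-B(\gamma)^Tp$, by optimality. Then $M^Tp=-D_xH(\gamma,p)$, and
\eqref{Ham} follows. The bounds come from \eqref{C2}. The last assertion holds
because $J(\cdot,t,\alpha)-u(\cdot,t)$ has a minimum at $x$.
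\end{proof}

\begin{lemma}\label{value}
The function $u$ is $C$-Lipschitz on $\R^d\times[0,T]$, and
$x\mapsto u(x,t)-C|x|^2$ is concave for every $t$. Moreover, $u$ solves
\eqref{HJ} in the viscosity sense and almost everywhere.
\end{lemma}

\begin{proof}
The function $u(\cdot,t)$ is the infimum of the functions in \eqref{C2}, which
gives the Lipschitz bound in $x$ and the concavity. Equality in \eqref{DPP}
along an optimal trajectory, together with $|\alpha|,|\gamma'|\le L$, gives
\[
|u(x,t)-u(x,s)|\le C(s-t)+|u(\gamma(s),s)-u(x,s)|\le C(s-t).
\]

Let $0<t<T$, and let $\psi$ be differentiable at $(x,t)$. Suppose that $u-\psi$
has a local maximum there. Apply \eqref{DPP} to a constant control $a$, divide
by $s-t$ and let $s\downarrow t$. At $(x,t)$ we get
\[
-\partial_t\psi-B^TD\psi\cdot a-\tfrac12|a|^2\le f
\qquad\text{for all }a\in\R^d .
\]
At a local minimum, equality in \eqref{DPP} for an optimal control $\alpha$
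gives the reverse inequality for $a=\alpha(t)$. Since
$H(x,p)=\max_a\{-B(x)^Tp\cdot a-\frac12|a|^2\}$, these are the two viscosity
inequalities. Where $u$ is differentiable we may take $\psi=u$, so the equation
holds a.e.\ by Rademacher's theorem.
\end{proof}

Point 2 below is an instance of the forward propagation of subdifferentials
along optimal trajectories (see \cite{CFS}). Point 3 is a version of the
optimal synthesis in \cite[Sect.~4]{C}.

\begin{proposition}\label{synth}
Suppose that $u(\cdot,0)$ is differentiable at $x$. Then:
\begin{enumerate}
\item there is exactly one optimal trajectory $\gamma_x$ from $(x,0)$;
\item for every $s\in[0,T]$, $u(\cdot,s)$ is differentiable at $\gamma_x(s)$,
and $\gamma_x$ satisfies \eqref{flow} at $s$;
\item problem \eqref{flow} has no other solution.
\end{enumerate}
\end{proposition}

\begin{proof}
1. By Lemma~\ref{PMP}, every optimal trajectory is the first component of a
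solution of \eqref{Ham} with initial value $(x,Du(x,0))$. The right-hand side
of \eqref{Ham} is locally Lipschitz in $(\gamma,p)$, uniformly in $s$, so this
solution is unique.

2. Let $\alpha$ be the optimal control, and set
$E(y,s):=J(y,s,\alpha)-u(y,s)\ge0$. The function $E(\cdot,0)$ vanishes at $x$
and is differentiable there, so $E(y,0)=o(|y-x|)$. Let $\Psi_s(y)$ be the
position at time $s$ of the trajectory of $\alpha$ from $(y,0)$. Inequality
\eqref{DPP} says that $E(\Psi_s(y),s)\le E(y,0)$. Since $\Psi_s$ is a
diffeomorphism,
\[
0\le E(z,s)\le E(\Psi_s^{-1}(z),0)=o(|z-\gamma_x(s)|).
\]
Hence $u(\cdot,s)$ is differentiable at $\gamma_x(s)$, with gradient
$DJ(\gamma_x(s),s,\alpha)=p(s)$. The first equation of \eqref{Ham} is now
\eqref{flow}.

3. Let $\eta$ solve \eqref{flow}. It is the trajectory of the bounded
measurable control $a(s):=-B(\eta(s))^TDu(\eta(s),s)$, so
$s\mapsto u(\eta(s),s)$ is Lipschitz. Fix $s\in(0,T)$ at which this function is
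differentiable and $\eta$ satisfies \eqref{flow}. Let $\beta$ be optimal for
$(\eta(s),s)$, with trajectory $\zeta$. Lemma~\ref{PMP} gives $\beta(s)=a(s)$,
so $\zeta(s+h)-\eta(s+h)=o(h)$ as $h\downarrow0$. The Lipschitz continuity of
$u$ and equality in \eqref{DPP} then give
\[
\frac d{ds}u(\eta(s),s)
=\lim_{h\downarrow0}\frac{u(\zeta(s+h),s+h)-u(\zeta(s),s)}h
=-\tfrac12|a(s)|^2-f(\eta(s),s).
\]
Integrating over $(0,T)$, we find $J(x,0,a)=u(x,0)$. Thus $\eta=\gamma_x$ by
Point 1.
\end{proof}

\section{The continuity equation}\label{sect:CE}

Let $m_0$ satisfy (A4), and let $(f,g)$ be an admissible pair with
$\|f(\cdot,t)\|_{C^2}\le C_0$ for all $t$. We keep the notation $u$ and
$\gamma_x$, and begin with the second inequality in \eqref{idea}.

\begin{lemma}\label{L1}
Let $0\le\varphi\in C_c^\infty(\R^d\times(0,T))$ satisfy
$\|\varphi(\cdot,t)\|_{C^2}\le1$ for all $t$, and let $v$ be the value function
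of the admissible pair $(f-\varphi,g)$. Then $v\le u$ and
\[
\int_{\R^d}(u-v)(x,0)\,dx\le C\int_0^T\!\!\int_{\R^d}\varphi\,dx\,dt .
\]
\end{lemma}

\begin{proof}
The function $w:=u-v$ is Lipschitz, vanishes at $t=T$, and is nonnegative
because $\varphi\ge0$. It also has compact support. Indeed, optimal
trajectories for $v$ have speed at most $L$, so for large $|x|$ they miss the
support of $\varphi$, and then $u(x,t)\le v(x,t)$.

Put $z:=(u+v)/2$. Subtracting the equations for $u$ and $v$ gives
\begin{equation}\label{lin}
-\partial_tw+A\,Dz\cdot Dw=\varphi\qquad\text{a.e. in }\R^d\times(0,T).
\end{equation}
Fix $t$, and let $z_\varepsilon$ be a standard mollification of $z(\cdot,t)$.
Lemma~\ref{value} gives $|Dz_\varepsilon|\le C$ and $D^2z_\varepsilon\le CI$.
Since $A$ is positive semidefinite and bounded in $C^1$,
\[
\diver(A\,Dz_\varepsilon)=\tr(A\,D^2z_\varepsilon)
+\sum_{i,j}\partial_iA_{ij}\,\partial_jz_\varepsilon\le C .
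\]
As $w\ge0$, it follows that
\[
-\int_{\R^d}A\,Dz\cdot Dw\,dx
=\lim_{\varepsilon\to0}\int_{\R^d}w\,\diver(A\,Dz_\varepsilon)\,dx
\le C\int_{\R^d}w\,dx .
\]
Now integrate \eqref{lin} in $x$. The Lipschitz function
$W(t):=\int w(x,t)\,dx$ satisfies
\[
-W'(t)\le CW(t)+\int_{\R^d}\varphi(x,t)\,dx\quad\text{for a.e. }t,
\qquad W(T)=0,
\]
and Gronwall's lemma gives the bound on $W(0)$.
\end{proof}

By Rademacher's theorem, $\gamma_x$ is defined for a.e.\ $x$. It depends
measurably on $x$, because the solution of \eqref{Ham} depends continuously on
its initial value $(x,Du(x,0))$. Let $\mu(t)$ be the push-forward of $m_0$ by
$x\mapsto\gamma_x(t)$.

\begin{proposition}\label{CE}
For all $s,t\in[0,T]$,
\[
{\bf d}_1(\mu(t),\mu(s))\le L|t-s|,\qquad
\|\mu(t)\|_\infty\le C\|m_0\|_\infty .
\]
Moreover, $\mu(0)=m_0$ and $\partial_t\mu-\diver(\mu A\,Du)=0$ in the sense of
distributions.
\end{proposition}

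\begin{proof}
The first bound follows from $|\gamma_x'|\le L$, and $\mu(0)=m_0$ is clear. Let
$\varphi$ and $v$ be as in Lemma~\ref{L1}. Using the optimal control for
$u(x,0)$ as a competitor for $v(x,0)$, we get
\[
v(x,0)\le u(x,0)-\int_0^T\varphi(\gamma_x(t),t)\,dt .
\]
Integration against $m_0$ and Lemma~\ref{L1} yield
\[
\int_0^T\!\!\int_{\R^d}\varphi\,d\mu(t)\,dt
\le\|m_0\|_\infty\int_{\R^d}(u-v)(x,0)\,dx
\le C\|m_0\|_\infty\int_0^T\!\!\int_{\R^d}\varphi\,dx\,dt .
\]
The two outer terms are linear in $\varphi$, so the inequality between them
holds for every nonnegative test function. Hence the measure $d\mu(t)\,dt$ has
a density bounded by $C\|m_0\|_\infty$. Since $t\mapsto\mu(t)$ is continuous,
the same bound holds for each $\mu(t)$.

Finally, for any $\varphi\in C_c^\infty(\R^d\times(0,T))$ and a.e.\ $x$,
Proposition~\ref{synth} gives
\[
0=\int_0^T\frac d{dt}\varphi(\gamma_x(t),t)\,dt
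=\int_0^T\big(\partial_t\varphi-A\,Du\cdot D\varphi\big)(\gamma_x(t),t)\,dt .
\]
Integrating against $m_0$, we obtain the continuity equation.
\end{proof}

\section{Proof of the main Theorem}\label{sect:proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose a closed ball $Q$, centred at $0$, which contains every point within
distance $LT$ of the support of $m_0$. Let $\mathcal K$ be the set of
$L$-Lipschitz curves $m:[0,T]\to\PP$ such that every $m(t)$ is supported in
$Q$. This set is nonempty and convex, and it is compact by the Arzel\`a-Ascoli
theorem. It lies isometrically in a normed space of continuous curves, because
${\bf d}_1$ is induced by the norm
$\sup\{\int\chi\,d\nu:\ \operatorname{Lip}\chi\le1,\ |\chi(0)|\le1\}$ on finite
signed measures $\nu$ on $Q$.

For $m\in\mathcal K$, let $\mathcal T(m)$ be the curve $\mu$ of
Section~\ref{sect:CE} associated with
\[
f=F(\cdot,\cdot,m),\qquad g=G(\cdot,m(T)).
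\]
Since $|\gamma_x'|\le L$, the map $\mathcal T$ sends $\mathcal K$ into itself.

To prove that $\mathcal T$ is continuous, let $m_n\to m$ in $\mathcal K$. By
(A1), the associated pairs $(f_n,g_n)$ converge pointwise to $(f,g)$. For $x$
outside a null set, Proposition~\ref{synth} gives a unique optimal trajectory
from $(x,0)$ for each of these countably many problems; call them $\gamma_x^n$
and $\gamma_x$. Lemma~\ref{stab}, applied to arbitrary subsequences, shows that
$\gamma_x^n\to\gamma_x$ uniformly. Since
$\|\gamma_x^n-\gamma_x\|_\infty\le2LT$, dominated convergence gives
\[
\sup_{t\in[0,T]}{\bf d}_1\big(\mathcal T(m_n)(t),\mathcal T(m)(t)\big)
\le\int_{\R^d}\|\gamma_x^n-\gamma_x\|_\infty\,m_0(x)\,dx\longrightarrow0 .
\]

By Schauder's theorem, a continuous self-map of a nonempty compact convex
subset of a normed space has a fixed point. Let $m=\mathcal T(m)$, and let $u$
be the associated value function. Lemma~\ref{value} and Proposition~\ref{CE}
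show that $(u,m)$ is a solution in the sense of Definition~\ref{def}. Point 1
of the theorem follows from Lemma~\ref{PMP} and Proposition~\ref{synth}.
Point 2 follows from the definition of $\mathcal T$ and Proposition~\ref{CE}.
\end{proof}

\section*{Appendix: continuity of the coupling}

We show that existence can fail when $F$ is discontinuous in $m$. Take $d=1$,
$B=1$, $G=0$ and $m_0$ uniform on $[-1,1]$, and set
\[
F(x,t,m)=\sigma(m)\arctan x,\qquad
\sigma(m)=\begin{cases}1&\text{if }\int x\,dm(T)\ge0,\\
-1&\text{otherwise.}\end{cases}
\]
These data satisfy (H1)--(H4) of \cite{MMMT1} as they are printed. Suppose that
$(u,m)$ is a solution, and write $\sigma=\sigma(m)$. The problem
$-\partial_tu+\frac12u_x^2=\sigma\arctan x$, $u(\cdot,T)=0$, has at most one
bounded uniformly continuous viscosity solution \cite[Sect.~10.2]{E}, so $u$ is
the value function. Wherever $u_x(x,t)$ exists and $t<T$, Lemma~\ref{PMP} gives
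\[
\sigma u_x(x,t)=\int_t^T\frac{ds}{1+\gamma(s)^2}>0,
\]
with $\gamma$ optimal from $(x,t)$. Since $u_x$ is bounded and
$m\in C([0,T],\PP)$, a cut-off argument allows us to test the continuity
equation with the function $x$. We obtain
\[
\sigma\int_\R x\,dm(T)=-\int_0^T\!\!\int_\R\sigma u_x\,m\,dx\,dt<0,
\]
which contradicts the definition of $\sigma$.

\end{document}
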